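# A Short Proof That Pivot Movement Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every cluster must keep a minimum number of designated objects, moving one object to a better cluster can enable or block other moves. Tung, Han, Lakshmanan and Ng formulated the scheduling of such moves as the *pivot movement* problem, and showed that its decision version is NP-complete. We prove this theorem by one short reduction from 3SAT, with no appeal to the hardness of Hamiltonian or longest paths. A variable becomes two paths competing for one spare object, and a clause becomes a directed triangle. Correctness rests on the fact that a full round of a triangle changes no cluster's size. The reduction produces an actual data set and clustering. It also shows that the problem is hard for one-dimensional data, under both the $k$-median and the $k$-means objective.

## 1 Introduction

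Clustering algorithms commonly improve a solution by sending objects to their nearest representatives. Under a lower bound on cluster size, a cluster can release an object only if it has one to spare, so the choice and order of the moves matter. Tung et al. [THLN01] built a constrained clustering algorithm around the following problem, whose terms are defined in Section 2.

**Pivot Movement (PM) Decision Problem:** Given the pivot movement graph of a clustering, an existential constraint that the clustering satisfies, and a number $B$, is there a valid schedule with gain at least $B$?

Their main complexity result [THLN01, Theorem 4] is that this problem is NP-complete. We give a self-contained proof. The only outside fact used is the NP-completeness of 3SAT [GJ79], in the following form.

**3SAT:** Given a conjunction of clauses, each a disjunction of three literals on three distinct variables, is there a truth assignment that satisfies every clause?

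Section 2 recalls the definitions, and Section 3 compares the proof with earlier work. Section 4 contains the whole proof. Section 5 extends it to data on a line, and Section 6 concludes.

## 2 Constraints and Schedules

We use the setting of [THLN01]. A data set with a distance function $df$ is partitioned into clusters $Cl_1,\ldots,Cl_k$. The *representative* $rep_i$ of $Cl_i$ is a point minimizing the dispersion $\sum_{p\in Cl_i} df(p,rep_i)$. Some objects are designated as *pivots*. An *existential constraint* requires at least $c$ pivots in every cluster.

**Definition 1 (Pivot Movement Graph).** A pivot $p\in Cl_i$ is *unstable* if another representative is nearer to it than $rep_i$. The *pivot movement graph* has a node for each cluster, marked with its number of pivots. An unstable $p\in Cl_i$ with nearest representative $rep_j$ labels an edge from $Cl_i$ to $Cl_j$, and has *gain* $df(p,rep_i)-df(p,rep_j)$. □

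**Definition 2 (Schedule).** A *schedule* moves distinct unstable pivots along their edges, one at a time. It is *valid* if the constraint holds after every move. Its *gain* is the sum of the gains of the pivots moved. □

As in [THLN01, Section 5.3], the representatives are held fixed during a schedule. The gains and $B$ are rational numbers written in binary.

## 3 Related Work

The proof of Theorem 4 of [THLN01] is deferred to the technical report [TNLH00]. We have not been able to consult that report. We therefore compare our argument with the shortest other proof we know, the folklore reduction from directed Hamiltonian path to longest trail.

That proof takes an $N$-vertex digraph with a start vertex $s$. It replaces each vertex $v$ by an edge $v^-\to v^+$, and each original edge $uv$ by $u^+\to v^-$. With unit gains and a single spare object at $s^-$, a gain of $2N-1$ is possible exactly when a Hamiltonian path starts at $s$.

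This step is very brief, but only because the work has been done in proving Hamiltonian path hard. There one must stop a path from entering a clause through one variable and leaving through another. The textbook reductions from 3SAT do so with two-way rows and separator nodes [Sip13], or with a six-node clause gadget [HMU01], followed in each case by an analysis of the possible routes. Our proof replaces both stages by one reduction that is simpler than the first stage alone. It needs no separators, no vertex splitting and no analysis of routes. In fact it allows a spare object to cross between variables, because a count at the end of the schedule shows that this does no harm.

Two ingredients are borrowed. Representing a variable by a choice between two paths is the device of Even, Itai and Shamir [EIS76], and is standard for disjoint-path problems (see, e.g., [BS12]). Serving a clause by a detour from a true literal comes from the Hamiltonian reductions just cited, and our triangle can be viewed as a stripped-down form of the clause gadget in [HMU01]. What we add is the observation that, for pivot movement, bare paths and triangles suffice and can be verified by counting.

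## 4 The Hardness of Pivot Movement

Call the number of pivots that a cluster holds in excess of $c$ its *surplus*. A move passes one unit of surplus along an edge, and is allowed exactly when the source has a unit to pass. We will let each variable steer one unit, and make each clause pay a large gain if a unit reaches it.

**Theorem 1.** *The PM decision problem is NP-complete. This holds even when $df$ comes from a metric, all objects are pivots, and $c=5$.*

**Proof:** A schedule lists each pivot at most once, and its validity and gain can be checked in polynomial time. So the problem is in NP. For hardness, take a 3SAT formula with $n$ variables and $m\ge1$ clauses.

*The graph.* Create a node for each variable, called its *hub*, and a node for each of the $3m$ occurrences of literals. Add two kinds of edges.

- For each literal, draw a directed path, its *arm*, from the hub of its variable through all the occurrences of that literal. The arm is empty if there are none.
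- For each clause, draw a directed *triangle* on its three occurrences.

There are $3m$ arm edges and $3m$ triangle edges, and at most two edges leave any node.

*The data.* Regard the nodes as the points of a metric space. Two distinct nodes are at distance $1$ if they belong to the same variable, and at distance $4m$ otherwise. Give each node $u$ a cluster $Cl_u$ of five pivots, or six if $u$ is a hub. For every edge $u\to v$, one object of $Cl_u$ is located at $v$. Its remaining objects are located at $u$. Set $c=5$ and $B=12m^2$. All of this takes polynomial time.

The representative of $Cl_u$ is $u$. Indeed, shifting it by a distance $d>0$ costs $d$ on each of at least three objects, and saves at most $d$ on each of at most two. Hence the pivot movement graph is the graph we drew, with one object on each edge. Hubs have surplus $1$, and occurrences have surplus $0$.

An arm edge gains $1$ and a triangle edge gains $4m$. The triangle edges total $B$, and the $3m$ arm edges together cannot make up for the loss of even one of them. So it suffices to show that *the formula is satisfiable if and only if some valid schedule uses every triangle edge.*

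*From an assignment to a schedule.* Take a satisfying assignment. For each variable in turn, pass the hub's unit of surplus along the arm of the true literal. Whenever the unit reaches a triangle not yet used, pass it once around that triangle before continuing. Every move starts at the cluster holding the unit, and no edge is repeated, so the schedule is valid. Every clause has a true literal, so every triangle is used.

*From a schedule to an assignment.* Take a valid schedule that uses every triangle edge. At an occurrence, the triangle move in and the triangle move out cancel. Its surplus starts at $0$ and cannot end negative, so its outgoing arm edge is used only if its incoming arm edge is used. Thus an arm that is used anywhere is used on its first edge. A hub has one unit and no incoming edge, so at most one of its two arms is used. We may therefore choose an assignment that makes true every literal whose arm is used.

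Now consider the earliest move on any given triangle. It leaves an occurrence, which must already have received a unit. That unit did not come along the triangle, so it came along the arm. The literal at this occurrence is therefore true, and the clause is satisfied. □

The hardness does not depend on holding the representatives fixed. Every object that enters $Cl_u$ is located at $u$. So throughout a valid schedule, $Cl_u$ has at least three objects at $u$ and at most two elsewhere, and recomputing its representative would always return $u$.

## 5 Discussion: Data on a Line

The metric in Section 4 was chosen to keep the arithmetic short. If $B$ is the total gain of the triangle edges, the proof needs only one property of the gains:

$$\text{each triangle edge gains more than all the arm edges together.}\tag{$*$}$$

This is easy to arrange under the usual clustering objectives.

**Corollary 1.** *The PM decision problem remains NP-complete when all objects are pivots located at rational points of the line, with repeated locations allowed, in each of these settings:*

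1. *($k$-median) $df(p,q)=|p-q|$ and $c=5$;*
2. *($k$-means) $df(p,q)=(p-q)^2$, the representatives are the initial centroids, and $c$ is part of the input.*

**Proof:** Let $M=5mn$. Place the hub of the variable $x_i$ at $iM$. Place an occurrence of $x_i$ in clause $j$ at $iM+j$, and an occurrence of $\neg x_i$ in clause $j$ at $iM-j$. Let each arm run outward from its hub. The nodes are distinct integers, and any two differ by less than $nM$. The arms have total length at most $2mn$, while each triangle edge has length at least $M-2m\ge3mn$. So $(*)$ holds for the lengths, and hence also for their squares.

In setting 1, form the clusters as in Section 4. The argument that $u$ represents $Cl_u$ applies in any metric, and the gains are the lengths.

In setting 2, let $c=4nM+2$. Give $Cl_u$ exactly $c$ objects, or $c+1$ if $u$ is a hub. As before, locate one at $v$ for each edge $u\to v$. Locate the remaining $r\ge 4nM$ objects at $u-\delta_u$, where

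$$\delta_u=\frac1r\sum_{u\to v}(v-u).$$

The centroid of $Cl_u$ is then exactly $u$. Since $|\delta_u|<1/2$, these $r$ objects are nearer to $u$ than to any other node, so none of them is unstable. The graph and the surpluses are those of Section 4, and the gains are the squared lengths.

Both constructions take polynomial time and satisfy $(*)$, so the equivalence proved in Theorem 1 applies. □

## 6 Conclusions

We have proved that the PM decision problem is NP-complete by a direct reduction from 3SAT, using $n+3m$ clusters and $6m$ unstable pivots. The reduction works because a completed triangle leaves all cluster sizes unchanged, yet cannot be started without surplus from outside. Tung et al. also state, separately from their Theorem 4, that PM is hard to approximate within a constant factor and that optimal deadlock resolution is NP-hard. Those statements are not treated here.
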